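\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\vp}{v_{\mathrm p}}
\newcommand{\ve}{v_{\mathrm e}}
\newcommand{\omp}{\omega_{\mathrm p}}
\newcommand{\ome}{\omega_{\mathrm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}}

\title{Nonholonomic directional pursuit and evasion:\\ Short proofs from one dissipation inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Krsti\'c recently gave a feedback law with which a forward-moving unicycle captures a slower one in finite time, from behind, starting from any relative configuration. The evader is assumed to have constant speed and a known bound on its turning rate. Their proof combines a coextinction lemma, a change of time, and integral input-to-state stability, and then bounds the steering input by a further argument. We prove their theorem, with the same gain conditions and constants, without these tools. A weighted sum of the absolute values of two angular errors satisfies a dissipation inequality, and Gronwall's inequality bounds this sum by a multiple of the range. Alignment at capture and bounded steering follow together. The proof also gives a state bound that is linear in the initial state and a steering bound that is uniform over the evader's admissible maneuvers. The same inequality and a logarithmic estimate prove their companion evasion theorem, in which a faster evader keeps a safety margin from a constant-speed pursuer with a known turning bound, and spins away if the pursuer's turning rate is $o(1/t)$. There, the barrier gain need only be positive.
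\end{abstract}

\section{Introduction}

In \cite{WK}, Wang and Krsti\'c solved directional pursuit and directional evasion for two forward-moving unicycles with no restriction on the initial angles, against a slower opponent of constant speed whose turning rate has a known bound. Their main result, the pursuit theorem, says that the range and both relative angles vanish at the same finite time, and that the steering input stays bounded although the feedback divides by the range. The present paper gives a short, elementary proof of that theorem. The idea is to show directly that the angles are at most a constant times the range, so that their convergence needs no argument of its own.

\paragraph{Related work.}
The classical treatment of pursuit and evasion is through differential games \cite{Isaacs}. Among explicit feedback laws, the design of Krsti\'c \cite{K}, which \cite{WK} extends, achieves the directional objectives from favorable initial headings. Half-global finite-time parking is analyzed in \cite{KKT} with the distance in the role of time. Two later papers treat neighboring problems. Patra, Jha, and Hota \cite{PJH} bring a Dubins pursuer within a positive capture radius, with no prescribed direction of arrival. Krsti\'c and Pettersen \cite{KP} obtain exponential docking from astern when the leader's turning rate is measured. These papers use other controllers, and we know of no earlier proof of the theorems of \cite{WK} besides the original one.

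\paragraph{The work that we simplify.}
After estimating the range, the proof of \cite[Theorem~1]{WK} treats the two angular errors one after the other. The heading error is shown to vanish by a singular convolution estimate \cite[Lemma~2]{WK}. The bearing is studied in the stretched time $\int \mathrm dt/\rho$, where $\rho$ is the range \cite[Lemma~3]{WK}. In that time, an integral input-to-state stability (iISS) Lyapunov function is constructed, the input is shown to be integrable, and the theorem of Angeli, Sontag, and Wang \cite{ASW} gives boundedness and convergence. Once both limits are known, two more comparison arguments bound the ratio of each error to the range, and with them the steering input.

\paragraph{Contributions.}
We keep the controllers of \cite{WK} and its assumptions on the opponent.
\begin{itemize}
\item We prove every assertion of the pursuit theorem (Theorem~\ref{thm:p}). The whole chain just described is replaced by the dissipation inequality \eqref{eq:diss} and one use of Gronwall's inequality, in the original time.
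\item Two conclusions come out stronger. The class-$\mathcal K$ bound on the state is linear, and for each initial state a single steering bound holds against all admissible evaders.
\item We prove the evasion theorem from the same inequality and a logarithmic estimate (Theorem~\ref{thm:e}). The persistence lemma \cite[Lemma~4]{WK} is not needed, and the condition $c>(3+2\eps)\vp$ on the barrier gain becomes $c>0$.
\end{itemize}

\paragraph{Relation to earlier techniques.}
The closed-loop equations, the computation of the capture time and range excursion (Parts~1 and~2 of the pursuit proof), and the sign property in Appendix~A are due to \cite{WK}; we derive them again in full. Our spinaway step applies the level-by-level argument of \cite[Lemma~3(iii)(b)]{WK} to both angles at once. Angles divided by the range appear in the last part of the pursuit proof in \cite{WK}, and as design coordinates in \cite{TKAK,KP}, in the spirit of \cite{Astolfi}. Weighted sums of absolute values are familiar Lyapunov functions for monotone systems \cite{Coogan}, and Gronwall estimates with an integrable coefficient are standard for cascades \cite{JSK,PL}. What we add is the choice of weight in \eqref{eq:WD} and the observation \eqref{eq:point} that the dissipation of the weighted sum controls the growth of its ratio to the range. Apart from calculus, the proofs use only existence, uniqueness, and continuation for ordinary differential equations, and Gronwall's inequality.

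\section{Problem statement}

The pursuer and the evader are planar unicycles with forward speeds $\vp,\ve>0$ and steering rates $\omp,\ome$. Let $\rho$ be their distance. Let $\delta$ and $\gamma$ be the angles from the evader's heading and from the pursuer's heading, respectively, to the line of sight, which points from the pursuer to the evader. As in \cite{WK}, the angles are real numbers, not reduced modulo $2\pi$. While $\rho>0$,
\begin{subequations}\label{eq:model}
\begin{align}
\dot\rho&=\ve\cos\delta-\vp\cos\gamma,\\
\dot\delta&=\frac{\vp\sin\gamma-\ve\sin\delta}{\rho}-\ome,\\
\dot\gamma&=\frac{\vp\sin\gamma-\ve\sin\delta}{\rho}-\omp .
\end{align}
\end{subequations}
Fix $\omega_M>0$. We call an opponent \emph{admissible} if its speed is a positive constant and its steering rate is piecewise continuous and at most $\omega_M$ in absolute value. The objectives are the following.
\begin{itemize}
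\item[(P1)] \emph{Directional pursuit.} Choose $\vp,\omp$ so that $(\rho,\delta,\gamma)$ tends to zero at a finite time.
\item[(P2)] \emph{Directional evasion.} Choose $\ve,\ome$ so that $\rho$ stays above a given margin $\rho_{\min}>0$ and $(\delta,\gamma)\to(0,\pi)$ as $t\to\infty$. The latter property is called spinaway.
\end{itemize}
Both controllers of \cite{WK} have positive parameters $\eps,c_0,\eta,k,c$ with
\begin{equation}\label{eq:gains}
c_0\ge\frac1{2\pi}\ln\frac{2+\eps}{\eps},\qquad
(1+\eps)\Big(\eta+\frac{\eta^2}2\Big)\le\frac\eps2,\qquad
\beta:=\frac{c_0\omega_M}{k}<\eta .
\end{equation}
We write
\begin{gather*}
h(x):=\arctan(\tanh(c_0x)),\qquad
a(x):=h'(x)=\frac{c_0\sech^2(c_0x)}{1+\tanh^2(c_0x)}\in(0,c_0],\\
g(x):=(1+\eps)\tanh(c_0x)+\sin x .
\end{gather*}
In particular, $|h(x)|\le c_0|x|$. A subscript $0$ on a function of time denotes its initial value. All differential inequalities concern locally absolutely continuous functions and hold almost everywhere. For such a function $x$, we use $\ddt|x|=\sgn(x)\dot x$, with $\sgn 0=0$.

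\section{Directional pursuit of a maneuvering evader}

The following is \cite[Theorem~1]{WK}, with the two improvements noted in Remark~\ref{rem:compare}.

\begin{theorem}\label{thm:p}
Let the evader be admissible, and let \eqref{eq:gains} hold with $c_0\ge1$ and $c>\eps\ve$. Apply to \eqref{eq:model} the feedback
\begin{subequations}\label{eq:plaw}
\begin{align}
\vp&:=(1+\eps)\ve\sqrt{1+\tanh^2(c_0\delta)},\label{eq:vp}\\
\omp&:=(1+a(\delta))\frac{\vp\sin\gamma-\ve\sin\delta}{\rho}+\Big(k+\frac c\rho\Big)\tilde\gamma,
\qquad \tilde\gamma:=\gamma+h(\delta).\label{eq:wp}
\end{align}
\end{subequations}
From each $(\rho_0,\delta_0,\gamma_0)\in(0,\infty)\times\mathbb R^2$ there is a unique maximal solution in $\{\rho>0\}$. On its interval of existence $[0,T)$, the following hold.
\begin{itemize}
\item[\rm(i)] $(\rho,\delta,\gamma)\to(0,0,0)$ as $t\to T^-$, and
\begin{equation}\label{eq:T}
T\le T_2:=\frac{2\rho_0}{\eps\ve}+\frac{6+5\eps}{\eps}T_1,\qquad
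T_1:=\max\Big\{0,\frac1k\ln\frac{|\tilde\gamma_0|}{\eta-\beta}\Big\},
\end{equation}
where $\ln0:=-\infty$.
\item[\rm(ii)] For a constant $A$ that depends only on $\ve$, $\omega_M$, and the controller parameters,
\begin{subequations}
\begin{align}
|(\rho(t),\delta(t),\gamma(t))|&\le A\,|(\rho_0,\delta_0,\gamma_0)|,\label{eq:linear}\\
\rho(t)&\le\rho_0+\frac{(1+\eps)\ve}{k}|\tilde\gamma_0|\Big(1+\beta+\frac{|\tilde\gamma_0|}4\Big),\label{eq:rhomax}\\
|\tilde\gamma(t)|&\le\max\{|\tilde\gamma_0|,\beta\}.\label{eq:zmax}
\end{align}
\end{subequations}
\item[\rm(iii)] The speed satisfies $(1+\eps)\ve\le\vp(t)<\sqrt2(1+\eps)\ve$. For a constant $N$ that depends only on $\ve$, $\omega_M$, the controller parameters, and the initial state,
\begin{equation}\label{eq:uniform}
|\delta(t)|+|\gamma(t)|\le N\rho(t),\qquad |\omp(t)|\le N .
\end{equation}
\end{itemize}
\end{theorem}

Two remarks relate this statement to the original and describe the mechanism of the proof.

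\begin{remark}[Comparison with the statement in \cite{WK}]\label{rem:compare}
The hypotheses and the explicit bounds are the same. In \cite{WK}, the right side of \eqref{eq:linear} is an unspecified class-$\mathcal K$ function of $|(\rho_0,\delta_0,\gamma_0)|$. In place of \eqref{eq:uniform}, the theorem there asserts $\omp\in L^\infty([0,T))$. Its proof also bounds the ratios of the angles to the range, but with constants that depend on the trajectory.
\end{remark}

\begin{remark}[Why one function suffices]
The heading error drives $|\delta|$ at a rate of at most a constant times $|\tilde\gamma|/\rho$, and is itself damped at the rate $c|\tilde\gamma|/\rho$. In $W=|\delta|+m|\tilde\gamma|$, a large weight $m$ therefore absorbs the coupling and leaves almost all of the gain $c$. This is why $c>\eps\ve$ is enough for $W/\rho$ to be damped when the angles are small. When they are not small, $W/\rho$ may grow at a relative rate of order $1/\rho$. But $W$ is then dissipated at a rate of the same order, and the total dissipation is finite.
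\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Write $v:=\ve$, $\bar v:=\sqrt2(1+\eps)v$, $L:=(3+2\eps)v$, and $z:=\tilde\gamma$.

\proofpart{1. Closed-loop system.}
The speed bounds in (iii) follow from $0\le\tanh^2<1$, and they give $|\dot\rho|\le v+\bar v\le L$. By \eqref{eq:vp},
\begin{equation}\label{eq:proj}
\vp\cos h(\delta)=(1+\eps)v,\qquad \vp\sin h(\delta)=(1+\eps)v\tanh(c_0\delta).
\end{equation}
Since $\gamma=z-h(\delta)$ and $\dot z=\dot\gamma+a(\delta)\dot\delta$, the closed loop is
\begin{subequations}\label{eq:cl}
\begin{align}
\dot\rho&=v\cos\delta-\vp\cos(z-h(\delta)),\label{eq:clrho}\\
\dot\delta&=\frac{\vp\sin(z-h(\delta))-v\sin\delta}{\rho}-\ome,\label{eq:cldelta}\\
\dot z&=-\Big(k+\frac c\rho\Big)z-a(\delta)\ome.\label{eq:clz}
\end{align}
\end{subequations}
For $\rho>0$ the right side is smooth in the state and piecewise continuous in $t$, so there is a unique maximal solution.

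By \eqref{eq:proj}, the numerator in \eqref{eq:cldelta} equals $-vg(\delta)$ at $z=0$, and it is $\bar v$-Lipschitz in $z$. By Lemma~\ref{lem:g} (Appendix~A), $g(\delta)$ has the sign of $\delta$. Hence
\begin{subequations}\label{eq:abs}
\begin{align}
\ddt|\delta|&\le\frac{-v|g(\delta)|+\bar v|z|}{\rho}+|\ome|,\label{eq:absdelta}\\
\ddt|z|&\le-\Big(k+\frac c\rho\Big)|z|+c_0|\ome|.\label{eq:absz}
\end{align}
\end{subequations}
Also by \eqref{eq:proj}, $\vp\cos(z-h(\delta))=(1+\eps)v\,(\cos z+\tanh(c_0\delta)\sin z)$, so
\begin{equation}\label{eq:close}
-\dot\rho\ \ge\ \vp\cos(z-h(\delta))-v\ \ge\ \eps v-(1+\eps)v\Big(|z|+\frac{z^2}2\Big).
\end{equation}

\proofpart{2. Finite-time capture.}
Dropping $c/\rho$ from \eqref{eq:absz} and integrating gives
\begin{equation}\label{eq:zt}
|z(t)|\le e^{-kt}|z_0|+\beta(1-e^{-kt}),
\end{equation}
which proves \eqref{eq:zmax}. Insert $|z|\le\beta+e^{-kt}|z_0|$ into \eqref{eq:close}. Since $(1+\eps)(\beta+\beta^2/2)\le\eps$ by \eqref{eq:gains},
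\[
\dot\rho\le(1+\eps)v\Big((1+\beta)|z_0|e^{-kt}+\frac{z_0^2}{2}e^{-2kt}\Big),
\]
and integration proves \eqref{eq:rhomax}.

For $t\in[T_1,T)$, \eqref{eq:zt} gives $|z|\le\eta$, so $\dot\rho\le-\eps v/2$ by \eqref{eq:close} and \eqref{eq:gains}. For these $t$,
\[
0<\rho(t)\le\rho_0+LT_1-\frac{\eps v}2(t-T_1)=\frac{\eps v}{2}(T_2-t).
\]
Thus $T\le T_2$. Being Lipschitz, $\rho$ has a limit at $T$. If the limit were positive, then $1/\rho$ would be bounded on $[0,T)$, and so would $z$ and $\delta$, by \eqref{eq:zt} and \eqref{eq:absdelta}. The solution would stay in a compact subset of $\{\rho>0\}$ and extend past $T$. Therefore $\rho\to0$.

\proofpart{3. Dissipation and the state bound.}
Fix $\lambda$ with $\eps v<\lambda<\min\{c,(2+\eps)v\}$, and set
\begin{equation}\label{eq:WD}
m:=\frac{\bar v}{c-\lambda},\qquad W:=|\delta|+m|z|,\qquad D:=v|g(\delta)|+\lambda m|z| .
\end{equation}
Add $m$ times \eqref{eq:absz} to \eqref{eq:absdelta}. Because $mc-\bar v=\lambda m$,
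\begin{equation}\label{eq:diss}
\boxed{\ \dot W\le-\frac D\rho+(1+mc_0)|\ome| .\ }
\end{equation}
With $C:=(1+mc_0)\omega_M$, integration gives
\begin{equation}\label{eq:budget}
W(t)+\int_0^t\frac D\rho\,\mathrm d\tau\le W_0+CT_2=:B,\qquad t\in[0,T).
\end{equation}
Now $|z_0|\le|\gamma_0|+c_0|\delta_0|$, and $T_1\le|z_0|/(k(\eta-\beta))$ because $\ln x\le x$. So $T_2$ and $B$ are at most fixed multiples of $|(\rho_0,\delta_0,\gamma_0)|$. This proves \eqref{eq:linear}, since $\rho\le\rho_0+LT_2$ and
\begin{equation}\label{eq:angles}
|\delta|\le W,\qquad |z|\le W/m,\qquad |\gamma|\le(c_0+1/m)W .
\end{equation}

\proofpart{4. Alignment and bounded steering.}
If $W\ge l>0$, then $|\delta|\ge l/2$ or $m|z|\ge l/2$. By Lemma~\ref{lem:g}, for each $l>0$ there is thus a constant $d_l>0$ such that
\begin{equation}\label{eq:gap}
W\ge l\quad\Longrightarrow\quad D\ge d_l .
\end{equation}
Put $\nu:=(\lambda-\eps v)/2>0$. We claim that there is a constant $K>0$ such that, at every state,
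\begin{equation}\label{eq:point}
D+\dot\rho\,W\ge(\nu-KD)\,W .
\end{equation}
Indeed, $c_0\ge1$ gives $vg'(0)\ge(2+\eps)v>\lambda$. By \eqref{eq:clrho}, $\dot\rho$ is a continuous function of $(\delta,z)$ alone, with value $-\eps v>\nu-\lambda$ at the origin. So we can fix $l>0$ such that $W\le l$ implies $D\ge\lambda W$ and $\dot\rho\ge\nu-\lambda$. Take $K:=(\nu+L)/d_l$. For $W\le l$, the left side of \eqref{eq:point} is at least $\nu W$. For $W\ge l$, we have $D\ge0$ and $\dot\rho\ge-L\ge\nu-KD$. This proves the claim.

By \eqref{eq:diss} and \eqref{eq:point}, the ratio $q:=W/\rho$ satisfies
\[
\dot q\le\frac C\rho-\frac{D+\dot\rho\,W}{\rho^2}\le\frac{C-\nu q}{\rho}+K\frac D\rho\,q .
\]
Let $y:=\max\{q,C/\nu\}$. Almost everywhere, $\dot y=\dot q$ where $q>C/\nu$ and $\dot y=0$ elsewhere, so $\dot y\le K(D/\rho)\,y$. Gronwall's inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:cone}
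\boxed{\ W(t)\le M\rho(t)\ \text{ on }[0,T),\qquad M:=\max\Big\{\frac{W_0}{\rho_0},\frac C\nu\Big\}\,e^{KB}.\ }
\end{equation}
Since $\rho\to0$, \eqref{eq:angles} and \eqref{eq:cone} give $\delta,\gamma\to0$, which completes (i). They also give the first bound in \eqref{eq:uniform}. Finally, using $|\vp\sin\gamma-v\sin\delta|\le\bar v|\gamma|+v|\delta|$ in \eqref{eq:wp},
\[
|\omp|\le(1+c_0)\Big(\bar v\Big(c_0+\frac1m\Big)+v\Big)M+\frac{kB+cM}{m}.
\]
None of these constants depends on the function $\ome$, so (iii) follows.
\end{proof}

\section{Directional evasion of a maneuvering pursuer}

With $\phi:=\gamma-\pi$, the model \eqref{eq:model} reads
\begin{equation}\label{eq:emodel}
\begin{gathered}
\dot\rho=\ve\cos\delta+\vp\cos\phi,\\
\dot\phi=-\frac{\vp\sin\phi+\ve\sin\delta}{\rho}-\omp,\qquad
\dot\delta=-\frac{\vp\sin\phi+\ve\sin\delta}{\rho}-\ome .
\end{gathered}
\end{equation}
The next result contains \cite[Theorem~2]{WK}, which assumes in addition that $c>(3+2\eps)\vp$. The decay hypothesis there, $t^{1+\alpha}\omp(t)\to0$ for some $\alpha\ge0$, is equivalent to ours.

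\begin{theorem}\label{thm:e}
Let the pursuer be admissible, let \eqref{eq:gains} hold, and let $c>0$ and $\rho_{\min}>0$. Apply to \eqref{eq:emodel} the feedback
\begin{subequations}
\begin{align}
\ve&:=(1+\eps)\vp\sqrt{1+\tanh^2(c_0\phi)},\\
\ome&:=(a(\phi)-1)\frac{\vp\sin\phi+\ve\sin\delta}{\rho}+\Big(k+\frac c{\rho-\rho_{\min}}\Big)\tilde\delta,
\qquad\tilde\delta:=\delta-h(\phi).\label{eq:we}
\end{align}
\end{subequations}
From each $(\rho_0,\phi_0,\delta_0)\in(\rho_{\min},\infty)\times\mathbb R^2$ there is a unique solution on $[0,\infty)$. With $T_1$ defined as in \eqref{eq:T} with $\tilde\delta_0$ in place of $\tilde\gamma_0$, it satisfies
\begin{equation}\label{eq:margin}
\rho(t)-\rho_{\min}\ge(\rho_0-\rho_{\min})
\exp\Big(-\frac{\sqrt2(1+\eps)\vp}{c}\big(|\tilde\delta_0|+c_0\omega_MT_1\big)\Big),\qquad t\ge0 .
\end{equation}
The inputs obey $(1+\eps)\vp\le\ve(t)<\sqrt2(1+\eps)\vp$ and $\ome\in L^\infty([0,\infty))$. If also $t\,\omp(t)\to0$, then $\delta(t)\to0$ and $\phi(t)\to0$ as $t\to\infty$.
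\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
Now write $v:=\vp$, $z:=-\tilde\delta$, and $r:=\rho-\rho_{\min}$. Define $\bar v$ and $L$ from $v$ as before. The speed bounds and $|\dot\rho|\le L$ again follow from $0\le\tanh^2<1$.

\proofpart{1. Closed-loop system.}
Substituting $\delta=h(\phi)-z$ gives
\begin{gather*}
\dot r=v\cos\phi+\ve\cos(z-h(\phi)),\\
\dot\phi=\frac{\ve\sin(z-h(\phi))-v\sin\phi}{\rho}-\omp,\qquad
\dot z=-\Big(k+\frac cr\Big)z-a(\phi)\omp .
\end{gather*}
Consider the unique maximal solution in $\{r>0\}$. The angular equations are \eqref{eq:cldelta} and \eqref{eq:clz}, with $(\phi,\ve,\omp)$ in place of $(\delta,\vp,\ome)$ and with the larger gain $c/r$ in place of $c/\rho$. So \eqref{eq:proj}, \eqref{eq:abs}, \eqref{eq:zt}, and the second inequality of \eqref{eq:close} carry over. As $\dot r\ge\ve\cos(z-h(\phi))-v$, we get $\dot r\ge\eps v/2$ for $t\ge T_1$.

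\proofpart{2. Safety margin and bounded steering.}
The expression for $\dot r$ is positive at $z=0$ and $\bar v$-Lipschitz in $z$, so $\dot r\ge-\bar v|z|$. Therefore
\[
\ddt\big(c\ln r-\bar v|z|\big)\ \ge\ -\frac{c\bar v|z|}{r}+\bar v\Big(\frac{c|z|}{r}-c_0\omega_M\Big)=-\bar vc_0\omega_M .
\]
Integration gives $c\ln(r(t)/r_0)\ge-\bar v(|z_0|+c_0\omega_Mt)$. Since $r$ increases after $T_1$, \eqref{eq:margin} holds as long as the solution exists. Thus $1/r$, $1/\rho$, and $z$ are bounded, and hence so are $\ome$ and the derivative of the state. On bounded time intervals the solution then stays in a compact subset of $\{r>0\}$, so it exists for all $t\ge0$.

\proofpart{3. Spinaway.}
The derivations of \eqref{eq:diss} and \eqref{eq:gap} used only \eqref{eq:abs}, Lemma~\ref{lem:g}, and $0<\lambda<c$. Both therefore hold here, with $\lambda:=c/2$ and with $(\phi,\omp)$ in place of $(\delta,\ome)$. Suppose that $t\,\omp(t)\to0$. Since $\rho\le\rho_0+Lt$, we have $\rho\,\omp\to0$. Fix $l>0$. For all sufficiently large $t$,
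\[
W\ge l\quad\Longrightarrow\quad
\dot W\le\frac{-d_l+(1+mc_0)\rho|\omp|}{\rho}\le-\frac{d_l}{2(\rho_0+Lt)} .
\]
The integral of the right side diverges, so $W$ eventually lies in $[0,l]$, and the same inequality keeps it there. As $l$ is arbitrary, $W\to0$. Hence $\phi\to0$ and $\delta=h(\phi)-z\to0$.
\end{proof}

\section{Conclusion}

Against an opponent of constant speed with a known turning bound, the angular analysis of both controllers of \cite{WK} reduces to the inequality \eqref{eq:diss}. In pursuit, its integral bounds the state and limits the growth of the angles relative to the range, which yields alignment and bounded steering in one step. In evasion, it yields spinaway when the pursuer's turning rate is $o(1/t)$, while a logarithmic estimate preserves the margin for every positive barrier gain. The constant in \eqref{eq:cone} grows exponentially with the initial state, and we have not tried to optimize it. Simulations of both controllers can be found in \cite{WK}.

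\section*{Appendix A. The sign of the restoring term}

This is the content of \cite[Lemma~1]{WK}, in the form used above.

\begin{lemma}\label{lem:g}
Under the first condition in \eqref{eq:gains}, $xg(x)>0$ for $x\ne0$, and $\inf_{|x|\ge l}|g(x)|>0$ for every $l>0$.
\end{lemma}

\begin{proof}
The condition is equivalent to $(1+\eps)\tanh(c_0\pi)\ge1$. For $0<x\le\pi$ we have $\sin x\ge0$, and for $x>\pi$ we have $(1+\eps)\tanh(c_0x)>1$. In both cases $g(x)>0$. The lemma follows because $g$ is odd and continuous and $\liminf_{x\to\infty}g(x)=\eps$.
\end{proof}

\end{document}
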